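# Which Losses Have Generic Oracles?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic oracle can be derived mechanically from any tropical transducer that ranks outputs in the same order as the loss. Losses with such a transducer are called *decomposable*. Only the order has to be right, a freedom that was introduced to accommodate F-score.

We ask what this freedom buys. F-score turns out not to be decomposable, and ranking tag sequences by F-score to within $\varepsilon$ takes $\Theta(1/\varepsilon)$ states, whatever values the transducer computes. For transducers that read output and gold in lockstep, we characterize the decomposable continuous losses of the confusion matrix and determine the best achievable error for all the others.

For bracket F-score on linearized parse trees, we show that any nontrivial worst-case guarantee takes exponentially many states.

## 1 Introduction

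A model that builds its output one action at a time will make mistakes, and it should learn how to continue after them. A *dynamic oracle* supplies this supervision: given a partial output, it names a next action that leads to the lowest loss still attainable (Goldberg and Nivre, 2012; Ross et al., 2011). Most oracles are designed by hand for one task and one loss.

Teichmann and Venant (2021) give a generic alternative. They encode the admissible outputs as an automaton and the loss as a weighted transducer, and read the oracle off the shortest paths of the composition. The same transducer serves every gold annotation and every set of constraints. It need not compute the loss, as long as it gives better outputs smaller weights.

### 1.1 The Problem of Ranking by a Transducer

Consider tagging each word of a text with 1 or 0, and suppose the gold annotation marks ten words. One output marks two of them and nothing else. It makes eight errors and has F-score $1/3$. Another marks all ten together with ten wrong words. It makes ten errors and has F-score $2/3$. If the constraints leave only these two options, an oracle that counts errors chooses badly.

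This rules out one transducer, but there are many others. A transducer may be nondeterministic, use arbitrary real weights, read its two inputs at different speeds, and compute any increasing rescaling of the loss, with a different rescaling for each gold annotation. Showing that F-score cannot be *computed* says nothing about these possibilities. Which losses can be *ranked*, and with how many states?

### 1.2 Contribution

We measure a transducer by its *regret*, the largest excess loss that can result from trusting its ranking.

1. For tagging with F-score, regret $\varepsilon$ takes $\Theta(1/\varepsilon)$ states (Theorem 1). The lower bound holds for arbitrary transducers, already on sequences of length $\varepsilon^{-3/4}$. In particular, F-score is not decomposable.
2. For continuous losses of the confusion matrix and lockstep transducers, we characterize when regret zero is attainable. We also show that the infimum of the regret equals the amount by which the loss fails to be quasi-concave (Theorem 2). For macro-averaged F-score, the regret is at least $1/6$ for any number of states.
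3. A lockstep transducer of polynomial size with F-score regret $\varepsilon$ needs integer weights of $\Omega(1/\varepsilon)$ bits, which our construction matches (Theorem 3).
4. For bracket F-score on sentences of $n$ words, a shortest path oracle with any fixed error below 1 needs $2^{\Omega(n)}$ states, even if it is built for a single gold tree (Theorem 4).

The main technical step is a geometric inequality (Lemma 2) that limits how much of the ranking one state can handle. It uses only comparisons between weights, so no rescaling can evade it.

## 2 Formal background

We recall transducers and then define regret. Binary tagging is our running example.

**General Notation** $O$ is a finite set of labels, $O^*$ is the set of sequences over $O$, and $\langle\rangle$ is the empty sequence. We write $\alpha$ for outputs and $\beta$ for gold sequences. A minimum over the empty set is $+\infty$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

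### 2.1 Finite State Machines

**Definition 1 (Transducer).** A *transducer* $T$ has finitely many states, a start state, a final weight in $\mathbb R\cup\{+\infty\}$ for each state, and transitions with real weights. Each transition reads a pair in $(O\cup\{\langle\rangle\})^2$ other than $(\langle\rangle,\langle\rangle)$. A *run* on $(\alpha,\beta)$ is a path from the start state that reads $\alpha$ on the left and $\beta$ on the right. Its weight is the sum of its transition weights and the final weight of its last state. $T(\alpha,\beta)$ is the minimum weight of a run. $T$ is *synchronous* if every transition reads a letter on both sides.

A run passes through the *configuration* $(q,i,j)$ if it is in state $q$ after reading $i$ letters of $\alpha$ and $j$ letters of $\beta$. A weighted *automaton* is defined in the same way, with a single input.

### 2.2 Losses and Regret

**Definition 2 (Regret).** The *regret* of $T$ for a loss $\mathcal L$ is
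$$\operatorname{reg}(T)=\sup\{\mathcal L(\alpha,\beta)-\mathcal L(\alpha',\beta)\;:\;T(\alpha,\beta)\le T(\alpha',\beta)\},$$
where $\alpha,\alpha',\beta$ range over $O^*$. We write $\operatorname{reg}_n(T)$ when all three have length at most $n$, and $\operatorname{reg}^=(T)$ when all three have the same positive length.

We identify outputs with their action sequences. Definition 8 of Teichmann and Venant (2021) then says exactly that $\mathcal L$ is decomposable if some transducer has regret 0.

If $\operatorname{reg}(T)\le\varepsilon$, a minimum weight element of any set of candidates has loss within $\varepsilon$ of the best candidate. Following the generic oracle from any prefix, under any constraints, therefore costs at most $\varepsilon$ in total. Two-element candidate sets show that $\operatorname{reg}(T)\le\varepsilon$ is also necessary for this guarantee.

**Definition 3 (F-score).** A sequence in $\{0,1\}^*$ *marks* the positions that carry a 1. Let $t$ count the positions marked by both $\alpha$ and $\beta$. Let $g$ count the marks of $\beta$, and let $s$ be $g$ plus the number of marks of $\alpha$. Then $F=2t/s$, with $F=1$ if $s=0$. The *F-loss* is $1-F$.

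Equivalently, the F-loss is $e/s$, where $e$ counts the positions marked by exactly one of the two sequences.

## 3 Finite State Rankings

Sections 3.1–3.3 treat the F-loss. Section 3.4 turns to other tagging losses, and Section 3.5 to parsing.

### 3.1 A Transducer for F-Score

The condition $F\ge i/K$ is linear in the counts, since it says $is-2Kt\le0$. Our transducer guesses $i$. We scale the resulting costs so that the minimum prefers a high threshold that is met.

**Lemma 1.** *For every $K\ge1$ there is a transducer with $3K+1$ states, integer weights of $O(K)$ bits, and regret at most $2/K$ for the F-loss.*

*Proof.* For $1\le i\le K$ put
$$\lambda_i=a_i\,(is-2Kt-g),\qquad a_i=\tbinom{3K+i}{i}.$$
Each $\lambda_i$ is a sum over positions, where a missing letter counts as 0. Three states compute it: one for reading both sequences in lockstep, and one for the leftover part of each. A common start state gives $T=\min_i\lambda_i$. The bound on the weights follows from $a_i\le2^{4K}$.

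If $g=0$, then $T=a_1s$, which ranks correctly. Let $g>0$ and suppose $F(\alpha',\beta)>F(\alpha,\beta)+2/K$. Put $j=\lfloor KF(\alpha',\beta)\rfloor$, so that $2\le j\le K$ and $T(\alpha',\beta)\le-a_jg$.

The counts of $\alpha$ satisfy $2Kt\le(j-1)s$. For $i\ge j$ this gives $\lambda_i\ge a_i(s-g)\ge0$. For $i<j$, the bounds $s\ge2Kt/j$ and $t\le g$ give
$$\lambda_i\ge-a_i\,g\Bigl(1+\frac{2K(j-i)}{j}\Bigr)>-a_jg,$$
because $a_j/a_i=\prod_{l=i+1}^j(1+3K/l)\ge1+3K(j-i)/j$. Hence $T(\alpha,\beta)>T(\alpha',\beta)$. □

For sequences of equal length the leftover states can be dropped, which leaves a synchronous transducer.

### 3.2 What One State Can Do

For the lower bound we will cut a run in two. Each half of the output is summarized by two counts, that is, by a point in the plane. For a fixed second half, the first halves that yield a given F-score lie on a line. A state at the cut assigns a weight to every first half. It can be optimal for a point only if it prefers that point to all points noticeably above the line. We show that no weight function does this along long stretches of many lines.

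Let $U\subseteq[0,m]\times[-3m,3m]$ be finite and nonempty, let $0<W\le m$, and let $f:U\to\mathbb R\cup\{+\infty\}$. The *height* of $u=(x_u,y_u)$ at slope $\theta$ is $\mathrm{ht}_\theta(u)=y_u-\theta x_u$. Define
$$G_f(\theta,\sigma)=\{u\in U:\ \mathrm{ht}_\theta(u)\ge\sigma,\text{ and } f(u)<f(u')\text{ for all }u'\in U\text{ with }\mathrm{ht}_\theta(u')\ge\sigma+W\}.$$
The *spread* $\omega_f(\theta,\sigma)$ is the difference between the largest and smallest $x$-coordinate in this set. It is 0 if the set is empty.

**Lemma 2.** $\displaystyle\int_0^2\!\int_{\mathbb R}\omega_f(\theta,\sigma)^2\,d\sigma\,d\theta\le400\,Wm^2.$

*Proof.* List $U$ as $u_1,\dots,u_K$ in nondecreasing order of $f$. Put $h_k(\theta)=\max_{i\le k}\mathrm{ht}_\theta(u_i)$ and $h_{K+1}=h_K+W$. Interpolate linearly to obtain $h_\tau(\theta)$ for real $\tau\in[1,K+1]$. Its derivative $\dot h_\tau$ in $\tau$ is nonnegative.

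We track a smoothed area under the convex hull of the points listed so far:
$$Z_\tau(x)=\int_0^2e^{-(h_\tau(\theta)+\theta x)/W}d\theta,\qquad\Phi(\tau)=-W\int_0^m\log Z_\tau(x)\,dx.$$
Since $h_{K+1}-h_1\le8m+W\le9m$, we have $\Phi(K+1)-\Phi(1)\le9m^2$. For nonintegral $\tau$,
$$\Phi'(\tau)=\int_0^2\dot h_\tau(\theta)\int_0^m\frac{e^{-(h_\tau(\theta)+\theta x)/W}}{Z_\tau(x)}\,dx\,d\theta.\tag{1}$$

Fix $\tau\in(k,k+1)$ and $\theta$ with $\dot h_\tau(\theta)>0$, and put $\sigma=h_\tau(\theta)-W$. Then $G_f(\theta,\sigma)\subseteq\{u_1,\dots,u_k\}$. This is trivial for $k=K$. For $k<K$ it follows from $\mathrm{ht}_\theta(u_{k+1})=h_{k+1}(\theta)>\sigma+W$. So for every $u\in G_f(\theta,\sigma)$ and all $\theta'$ and $x$,
$$h_\tau(\theta')+\theta'x\ \ge\ \mathrm{ht}_{\theta'}(u)+\theta'x\ \ge\ \sigma+\theta x+(\theta'-\theta)(x-x_u).$$

Suppose $\omega=\omega_f(\theta,\sigma)>0$, and let $x$ lie in the middle half of the interval spanned by the $x$-coordinates of $G_f(\theta,\sigma)$. Choose $u$ leftmost when $\theta'\ge\theta$ and rightmost otherwise. The last term above is then at least $|\theta'-\theta|\,\omega/4$, so
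$$Z_\tau(x)\le\frac{8W}{\omega}\,e^{-(\sigma+\theta x)/W}.$$
The fraction in (1) is therefore at least $\omega/(8eW)$ on an interval of length $\omega/2$. It follows that
$$\Phi'(\tau)\ge\frac1{16eW}\int_0^2\omega_f\bigl(\theta,h_\tau(\theta)-W\bigr)^2\,\dot h_\tau(\theta)\,d\theta.$$

Integrate over $\tau$ and, for each $\theta$, substitute $\sigma=h_\tau(\theta)-W$. This covers the interval $[h_1(\theta)-W,\,h_K(\theta)]$. Above this interval $G_f$ is empty because no point is high enough. Below it, $G_f$ is empty because no point has smaller weight than $u_1$. The double integral is thus at most $16eW\cdot9m^2\le400Wm^2$. □

We now apply this to integer counts. Let $b$ be a large integer, and put
$$m=b^3,\qquad U=\{1,\dots,m\}\times\{-3m,\dots,3m\},\qquad\Lambda=3000.$$

**Lemma 3.** *Let $0\le Y\le X$ and $2m\le X\le\Lambda m$, and for $u,v\in U$ put*
$$r(u,v)=\frac{Y+y_u+y_v}{X+x_u+x_v}.$$
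*Suppose that $E:U\times U\to\mathbb R$ satisfies $E(u',v')>E(u,v)$ whenever $r(u',v')>r(u,v)+b^{-4}$. Suppose also that*
$$E(u,v)=\min_{1\le q\le N}\bigl(f_q(u)+f'_q(v)\bigr)$$
*for functions $f_q,f'_q:U\to\mathbb R\cup\{+\infty\}$. Then $N\ge cb^4$.*

*Proof.* We first select slopes along which thin strips contain evenly spaced integer points. The interval $I=\{\theta:0\le\theta X-Y\le m\}$ lies in $[0,3/2]$ and has length at least $1/\Lambda$. By Dirichlet's approximation theorem, each $\theta\in I$ has a reduced fraction $a/d$ with $1\le d\le b$ and $|\theta-a/d|\le1/(db)$. The slopes admitting such a fraction with $d<b/(12\Lambda)$ have measure at most
$$\sum_{d<b/(12\Lambda)}(2d+1)\frac2{db}\le\frac1{2\Lambda}.$$
Let $I'$ be the rest of $I$. Put $w=36\Lambda/b$ and $W=5w$. For $\theta\in I'$ we have $3\le wd\le36\Lambda$.

Fix $\theta\in I'$, and consider the integer points in $d$ consecutive columns. Their heights correspond bijectively to the elements of a translate of $\frac1d\mathbb Z$, with errors of at most $1/d$. Hence every closed interval of length $w$ contains the heights of at least one and at most $wd+3$ of these points.

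Now fix $\sigma\in[0,m]$ and put $\sigma'=\theta X-Y-\sigma\in[-m,m]$. Let $S$ and $S'$ be the sets of integer points with $1\le x\le m$ whose heights lie in $[\sigma,\sigma+w]$ and $[\sigma',\sigma'+w]$ respectively. Both sets lie in $U$ when $b$ is large. By the previous paragraph, each has at least $\lfloor m/d\rfloor\ge b^2$ elements. Moreover, a subset of either with spread $\omega$ has at most $C(1+\omega/b)$ elements.

For all $u,v\in U$,
$$r(u,v)-\theta=\frac{(\mathrm{ht}_\theta(u)-\sigma)+(\mathrm{ht}_\theta(v)-\sigma')}{X+x_u+x_v},$$
and the denominator lies between $X$ and $2X$. Let $(u,v)\in S\times S'$, and let $q$ attain the minimum defining $E(u,v)$. If $\mathrm{ht}_\theta(u')\ge\sigma+W$, then
$$r(u',v)-r(u,v)\ge\frac{5w}{2X}-\frac{2w}X\ge18\,b^{-4}.$$
Thus $f_q(u')+f'_q(v)\ge E(u',v)>f_q(u)+f'_q(v)$. This shows $u\in G_{f_q}(\theta,\sigma)$, and symmetrically $v\in G_{f'_q}(\theta,\sigma')$.

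Counting the pairs in $S\times S'$ according to $q$ gives
$$b^4\le C\sum_q\Bigl(1+\frac{\omega_{f_q}(\theta,\sigma)}b\Bigr)\Bigl(1+\frac{\omega_{f'_q}(\theta,\sigma')}b\Bigr)\le C\sum_q\Bigl(2+\frac{\omega_{f_q}(\theta,\sigma)^2+\omega_{f'_q}(\theta,\sigma')^2}{b^2}\Bigr).$$
Integrate over $\theta\in I'$ and $\sigma\in[0,m]$. By Lemma 2,
$$\frac{b^4m}{2\Lambda}\le CN\Bigl(4m+\frac{800\,Wm^2}{b^2}\Bigr).$$
Since $Wm^2/b^2=180\Lambda m$, the lemma follows. □

### 3.3 The Number of States

It remains to cut the runs of an arbitrary transducer. The difficulty is that the distance between its two reading positions can act as extra memory. We remove this memory by inserting random material into both sequences.

**Theorem 1.** *For $0\le\varepsilon\le1$ and $n\ge1$, let $N(\varepsilon,n)$ be the least number of states of a transducer with $\operatorname{reg}_n(T)\le\varepsilon$ for the F-loss. Then*
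$$c\,\min(1/\varepsilon,\;n^{4/3})\ \le\ N(\varepsilon,n)\ \le\ C\,\min(1/\varepsilon,\;n^2).$$
*In particular, $\operatorname{reg}(T)\le\varepsilon$ takes $\Theta(1/\varepsilon)$ states, and the F-loss is not decomposable.*

*Proof.* The upper bounds come from Lemma 1 and from the transducer that stores $t$ and $s$ in its state and has the loss as its final weight.

For the lower bound, let $b$ be the largest integer with $1435\,b^3\le n$ and $b^4\le1/\varepsilon$. By adjusting $c$, we may assume that $b$ exceeds any given constant. Let $T$ have $N$ states and $\operatorname{reg}_n(T)\le b^{-4}$. We show $N\ge cb^4$, and may assume $N\le b^4$. Put $M=7m$ and $k=\lceil20\log_2b\rceil$. All sequences below have length at most $205M=1435\,b^3$.

*The test sequences.* Choose $R\in\{0,1\}^{200M}$ such that, for each $1\le d\le2k$, we have $R_i\ne R_{i+d}$ for at least $70M$ indices $i$. Such an $R$ exists. For uniformly random $R$ and fixed $d$, these $200M-d$ events are independent and have probability $1/2$. Chebyshev's inequality bounds the failure probability by $1/M$, and $2k<M$. Note that $R$ has at least $35M$ ones.

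Let $B=1^M0^M$. For $u\in U$, let $A(u)$ be the sequence of length $2M$ that marks the first $x_u-y_u+3m$ positions of its first half and the first $y_u+3m$ positions of its second half. For $z,z'\in\{0,1\}^k$ consider
$$\alpha=A(u)\,z\,z'\,R\,A(v),\qquad\beta=B\,z\,z'\,R\,B.$$
If $zz'R$ has $\kappa$ ones, the loss is $2r(u,v)-1$, with $X=26m+2\kappa$ and $Y=20m+\kappa$. These values satisfy the hypotheses of Lemma 3. We need three further facts.

(a) The loss of $\alpha$ is at most $4M/70M<0.06$. The all-zero output of the same length has loss 1, so it must weigh strictly more than $\alpha$. Hence $T(\alpha,\beta)$ is finite.

(b) Changing $zz'$ in $\alpha$ alone strictly increases $T$. Indeed, $d\ge1$ changes raise the loss from $e/s$ to at least $(e+d)/(s+d)$. This is an increase of at least $0.9/(s+1)>b^{-4}$.

(c) An output of length at most $205M$ whose copy of $R$ is displaced by between 1 and $2k$ positions has loss at least $70M/410M>0.17$. Against $\beta$, it weighs strictly more than $\alpha$ does for any $u,v$.

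*The reading positions stay close.* Fix an optimal run for each $(u,v,z,z')$. Let $j_0=2M+k$ be the last position of $z$. Call a run *centered* if it passes through a configuration $(q,i,j_0)$ with $|i-j_0|\le k$. Both reading positions advance in steps of at most one. So a run that is not centered is either *early*, passing through some $(q,j_0+k,j)$ with $j<j_0$, or *late*, passing through some $(q,j_0-k,j)$ with $j>j_0$.

Fix $u,v,z$. Suppose two values of $z'$ give pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ whose runs are early through the same configuration. At that point both runs have read the same gold prefix, and the same output suffix remains. Exchanging their first parts gives
$$T(\alpha_2,\beta_1)+T(\alpha_1,\beta_2)\le T(\alpha_1,\beta_1)+T(\alpha_2,\beta_2),$$
which contradicts (b). So at most $205MN$ values of $z'$ give early runs.

Similarly, fix $u,v,z'$, and suppose two values of $z$ give runs that are late through the same configuration. These runs have read the same output prefix, and the same gold suffix remains. Exchanging their parts gives the same contradiction.

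For random $z,z'$, the probability that some $(u,v)$ has a run that is not centered is therefore at most $|U|^2\cdot410MN/2^k=O(1/b)$. We fix $z,z'$ for which all runs are centered.

*The state determines the position.* For each $(u,v)$, choose a configuration $(q,i,j_0)$ with $|i-j_0|\le k$ on its run. Let $P$ be the set of pairs $(q,i)$ chosen.

For $(q,i)\in P$, the first $i$ letters of $\alpha$ depend only on $u$, and the remaining letters only on $v$. Let $f_{q,i}(u)$ be the minimum weight of reaching $(q,i,j_0)$, and let $f'_{q,i}(v)$ be the minimum weight of finishing from there. Then
$$T(\alpha,\beta)=\min_{(q,i)\in P}\bigl(f_{q,i}(u)+f'_{q,i}(v)\bigr),$$
and Lemma 3 gives $|P|\ge cb^4$.

Suppose $(q,i),(q,i')\in P$ with $i\ne i'$. Exchange the second parts of two optimal runs through these configurations. We obtain two runs against $\beta$ with the same total weight as before. In both new outputs, $R$ is displaced by $|i-i'|\le2k$ positions, which contradicts (c). Hence $N\ge|P|\ge cb^4$. □

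Only the last paragraph of the proof uses outputs whose length differs from that of the gold sequence. Without it we still have $(2k+1)N\ge|P|$. So even if only outputs of the correct length have to be ranked, the lower bound loses at most a logarithmic factor, and regret zero remains impossible.

### 3.4 Other Tagging Losses

We now allow any finite label set and consider synchronous transducers. Let $\mathcal S$ be the simplex of probability vectors on $O\times O$. Two sequences of equal positive length have a normalized *confusion matrix* $p\in\mathcal S$, which records the frequency of each pair of output and gold label. We study losses of the form $\ell(p)$.

Let $\pi(p)$ be the marginal of the gold label. A *fiber* is the set of all matrices with a given marginal. Outputs for the same gold sequence lie in the same fiber.

**Definition 4 (Cost Bank).** A *cost bank* is a function $H=\min_i\lambda_i$ on $\mathcal S$, where the $\lambda_i$ are finitely many linear forms.

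Affine functions are also allowed, since they agree with linear forms on $\mathcal S$. Every bank is concave. A synchronous transducer with a start state and one state per form computes $|\beta|\,H(p)$. The next lemma says that no synchronous transducer ranks better than these do.

**Lemma 4.** *For every synchronous $T$ there is a bank $H$ with the following property. If $\pi(p)=\pi(p')$, $H(p)\le H(p')$, and $\ell$ is continuous at $p$ and $p'$, then*
$$\ell(p)-\ell(p')\le\operatorname{reg}^=(T).$$
*Either $H=0$, or all coefficients of its forms are mean weights of simple cycles of $T$.*

*Proof.* Let $T$ have $N$ states and put $\gamma=N!$. Fix a letter $a\in O\times O$ and two states. For large $k$, the minimum weight of a path between these states that reads $a^{\gamma k}$ is either always infinite, or equal to $\gamma k\mu$ plus a constant, where $\mu$ is the mean weight of a simple cycle. This is a known periodicity property (Gaubert, 1994), and we include the argument.

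It suffices to treat paths that visit exactly a given set of states. If this set carries no $a$-cycle, there are no long paths. Otherwise, subtract the least mean $\mu$ of its simple $a$-cycles from all weights. The minimum is then nonincreasing in $k$, because copies of a cycle of weight zero can be inserted. Each finite value is the weight of a simple path plus a sum of nonnegative weights of simple cycles. Only finitely many such numbers lie below any bound, so the minimum is eventually constant.

List $O\times O$ as $a_1,\dots,a_d$, sorted by gold label. For an integer vector $\mathbf k$ put $w(\mathbf k)=a_1^{\gamma k_1}\cdots a_d^{\gamma k_d}$. The gold side of $w(\mathbf k)$ depends only on the gold marginal of $\mathbf k$. Minimizing over the states between the blocks shows that, when all $k_j$ are large,
$$T(w(\mathbf k))=\min_i\bigl(\gamma\lambda_i(\mathbf k)+\rho_i\bigr)\tag{2}$$
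for finitely many linear forms $\lambda_i$ and constants $\rho_i$. Put $H=\min_i\lambda_i$, or $H=0$ if the family is empty.

Let $\mathcal P$ be the polytope of pairs of matrices with equal marginals. Rational pairs with positive entries are dense in $\mathcal P$. By continuity, it suffices to find such pairs $(r,r')$ arbitrarily close to $(p,p')$ with $T(w(nr))\le T(w(nr'))$ for some large common denominator $n$. If the family in (2) is empty, any such pair works. If pairs with $H(r)<H(r')$ occur arbitrarily close to $(p,p')$, then (2) gives the inequality.

Otherwise $H(r)\ge H(r')$ on a neighborhood of $(p,p')$ in $\mathcal P$, so $H(p)=H(p')=:h$. Varying $r'$ shows that $p'$ is a local maximum of $H$ on the fiber, and hence a global one. Varying $r$ then shows that $H=h$ near $p$ in the fiber. The part of the fiber on which $H=h$ is thus convex, contains $p$ and $p'$, and has the dimension of the fiber.

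Choose $\tilde p,\tilde p'$ in the relative interior of this part, close to $p,p'$. A form that attains $H$ at either point must equal $h$ on the entire fiber. So the same forms attain $H$ at both points, and they vanish on all directions parallel to the fiber.

Take a positive rational $r'\in\mathcal S$ close to $\tilde p'$. Add a rational vector parallel to the fiber and close to $\tilde p-\tilde p'$, and call the result $r$. It is positive, because $\tilde p$ is positive in every coordinate that can change. The forms just identified agree at $r$ and $r'$, and all other forms are strictly larger at both points. By (2), $T(w(nr))=T(w(nr'))$ for large $n$. □

Define the *defect* of a loss by
$$\Delta(\ell)=\sup\Bigl(\min_i\ell(p_i)-\ell(p)\Bigr),$$
where the $p_i$ range over finite families in one fiber and $p$ ranges over their convex hull. The defect is zero exactly when $\ell$ is quasi-concave on every fiber.

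**Theorem 2.** *Let $\ell$ be continuous on $\mathcal S$.*

1. *Some synchronous $T$ has $\operatorname{reg}^=(T)=0$ if and only if there is a bank $H$ such that, on each fiber, $\ell$ is a nondecreasing function of $H$.*
2. *The infimum of $\operatorname{reg}^=(T)$ over all synchronous $T$ is $\Delta(\ell)$.*

*Proof.* Part 1 follows from Lemma 4 and the transducer of a bank.

If $p$ is a convex combination of the $p_i$, concavity gives $H(p_i)\le H(p)$ for some $i$. Lemma 4 then yields $\operatorname{reg}^=(T)\ge\Delta(\ell)$.

For the converse, fix $\eta>0$. Say that a bank *serves* a marginal if $H(p)>H(p')$ for all $p,p'$ in its fiber with $\ell(p)-\ell(p')\ge\Delta+2\eta$. We need one bank that serves all marginals.

First fix a marginal. Put $l_j=\min\ell+j\eta$ for the finitely many $j\ge0$ with $l_j\le\max\ell$. Within the fiber, let $C_j$ be the convex hull of $\{\ell\ge l_j\}$, and let $D_j=\{\ell\le l_j-\Delta-\eta\}$. These compact sets are disjoint by the definition of $\Delta$. Separate each point of $D_j$ from $C_j$ by a hyperplane and pass to a finite subcover. This gives a bank $E_j$ with $E_j\ge0$ on $C_j$ and $E_j\le-1$ on $D_j$.

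Choose $B\ge1$ with all $E_j\ge-B$, and put $H=\min_j(2B)^{-j}E_j$. Given $p,p'$ as above, let $j$ be largest with $l_j\le\ell(p)$. Then $p\in C_i$ for all $i\le j$, and $p'\in D_j$. Hence
$$H(p)\ge-\tfrac12(2B)^{-j}>-(2B)^{-j}\ge H(p').$$

For any bank, the pairs that violate the serving condition form a compact set, so the marginals it serves form an open set. By compactness, there is $\delta>0$ such that every ball of marginals of radius $2\delta$ is served by a single bank. Take a finite $\delta$-net of marginals $\nu_k$, with banks $H_k$ serving the balls of radius $2\delta$ around them, and put
$$H(p)=\min_k\bigl(H_k(p)+A\|\pi(p)-\nu_k\|^2-A\|\pi(p)\|^2\bigr).$$
The added terms are affine in $p$, so $H$ is a bank. They are also constant on fibers. If $3A\delta^2>2\max_{k,p}|H_k(p)|$, any $k$ attaining the minimum at $p$ has $\|\pi(p)-\nu_k\|<2\delta$, so $H_k$ serves $\pi(p)$. Using the same $k$ at $p'$ gives $H(p')<H(p)$. □

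In our example, consider macro-averaged F-score, the mean of the F-scores of the two labels, on a balanced gold sequence. Marking everything and marking nothing both have loss $2/3$. The midpoint of their confusion matrices has loss $1/2$. The lower bound needs continuity only at these three points, so every synchronous transducer has regret at least $1/6$.

Theorem 2 does depend on synchrony. Take one state that skips zeros on either side and matches ones for free, and skips a one at cost 1. It ranks by the loss $|p_{10}-p_{01}|$, which has positive defect.

Lemma 4 also explains the large weights in Lemma 1.

**Theorem 3.** *Let $0<\varepsilon\le1/6$. If a synchronous transducer with $N$ states and integer weights of absolute value at most $V$ has $\operatorname{reg}^=(T)\le\varepsilon$ for the F-loss, then*
$$2N^2V\ge(7/6)^{\lfloor(1-6\varepsilon)/(78\varepsilon)\rfloor}.$$

*Proof.* Parametrize the balanced fiber by the true and false positive rates $(x,y)\in[0,1]^2$. Let $H$ come from Lemma 4, and put $\Psi=-2H$, which is convex.

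With $J=x/(1+y)$ we have $F=2J/(1+J)$, so $dF/dJ\ge1/2$. Put $\delta=3\varepsilon$. By Lemma 4, raising $J$ by at least $\delta$ strictly raises $\Psi$.

Write $\psi(x)=\Psi(x,0)$ and let $0\le x\le1/2-13\delta$. The point $(2x+24\delta,1)$ has $J=x+12\delta$. Its midpoint with $(x,0)$ has $J=x+8\delta$. Convexity therefore gives
$$2\psi(x+7\delta)<\psi(x)+\psi(x+13\delta).$$
For the right derivative $\psi'$, it follows that
$$7\delta\,\psi'(x)\le\psi(x+7\delta)-\psi(x)<\psi(x+13\delta)-\psi(x+7\delta)\le6\delta\,\psi'(x+13\delta).$$

Each value of $\psi'$ is a difference of two cycle means. It is thus at most $2V$, and at least $1/N^2$ when positive. Since $\psi(\delta)>\psi(0)$, we have $\psi'(\delta)>0$. Iterating the last inequality from $x=\delta$ proves the bound. □

### 3.5 Bracket F-Score

We finally consider parsing by emitting words and brackets from left to right, with F-score computed on spans. One bracket label suffices.

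Here we weaken the requirements on the machine. Let $A$ be a weighted automaton built for one sentence and one gold tree. It may have empty transitions, provided minimum weights exist. We assume that it gives finite weight only to well-nested bracketings of the sentence, possibly with unary brackets.

For each prefix, select a completion of minimum weight, breaking ties by any fixed order on completions. Call $A$ an *$\varepsilon$-oracle* if, for every prefix of a parse without unary brackets, the selected completion has finite weight and has loss at most $\varepsilon$ above that of the best such parse extending the prefix.

**Theorem 4.** *For every $0\le\varepsilon<1$ there is $c_\varepsilon>0$ such that, for all large $n$, some gold tree on $n$ words has no $\varepsilon$-oracle with fewer than $2^{c_\varepsilon n}$ states.*

*Proof.* Put
$$\eta=\tfrac{1-\varepsilon}2,\quad J=\lceil2/\eta\rceil,\quad a=4^{J^2},\quad h=\lceil a/\eta\rceil,\quad r=\Bigl\lfloor\frac{n-2}{2(h+a)}\Bigr\rfloor,\quad k=r(h+a).$$
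The gold tree has the spans from word $i$ to word $n+1-i$, for $1\le i\le k+1$.

Choose $2^r$ *codewords* in $\{1,\dots,a\}^r$, any two of which agree in fewer than $r/J^2$ places. A greedy choice works, since each codeword excludes at most $2^ra^{r-r/J^2}=a^r/2^r$ words.

For a codeword $x$, let the prefix $u_x$ end with word $k+1$ and contain no closing bracket. It opens one bracket before word 1, and one before each of the words
$$1+(i-1)(h+a)+x_i+l,\qquad1\le i\le r,\quad1\le l\le h.$$
This leaves $D=rh+1$ brackets open. Closing each where its gold span ends gives
$$F=\frac{2D}{D+k+1}\ge\frac h{h+a}\ge1-\eta.$$
The selected completion $v_x$ therefore achieves $F\ge1-\eta-\varepsilon=\eta$. Brackets opened in $v_x$ are all wrong, so at least $\eta D$ of the $D$ open brackets become correct.

Let $q_x$ be a state reached after $u_x$ on an optimal path for $u_xv_x$. If $q_x=q_{x'}$, then $v_x$ and $v_{x'}$ are both cheapest continuations from this state. Each is then a minimum weight completion of both prefixes, so the tie-breaking rule gives $v_x=v_{x'}$.

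Suppose $J$ codewords share a state, and hence a completion. That completion fixes where each open bracket $(i,l)$ closes. So this bracket can be correct for two codewords only if they agree in place $i$. We obtain $J$ subsets of the $D$ brackets, each of size at least $\eta D$, with pairwise intersections of size at most $1+D/J^2$. Inclusion–exclusion gives
$$D\ge J\eta D-\tfrac{J^2}2\bigl(1+D/J^2\bigr)\ge\tfrac32D-\tfrac12J^2,$$
which fails for large $n$. Hence $A$ has at least $2^r/J$ states. □

In particular, the polynomial size machine that Teichmann and Venant (2021) propose for their parsing example cannot be an F-score oracle on all trees. Their general construction is unaffected, since it takes decomposability as a hypothesis.

## 4 Related Work

The closest work is that of Teichmann and Venant (2021), from whom we take the notion of decomposability and the oracle construction. We know of no earlier characterization or size lower bound for this notion.

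Puthiya Parambath et al. (2014) approximate the optimal F-score by solving a grid of cost-sensitive problems and keeping the solution with the best F-score. Lemma 1 uses the same linear costs, and adds a scaling that lets a single minimum make the final selection. The $O(n^2)$ bound in Theorem 1 is the familiar method of carrying counts through a dynamic program (Jansche, 2007; Bauer and Nakajima, 2019).

Zhang (2026) determines the linear rank of the F-loss matrix and the order of its convex calibration dimension. Those quantities depend on the values of the loss. Lemma 3 instead bounds the min-plus factorization rank, or Barvinok rank (Develin et al., 2005), of every matrix whose entries are in approximately the right order.

Section 3.4 connects oracles to an old question in utility theory. De Finetti (1949) and Fenchel (1953) observed that a quasi-concave function need not be a rescaled concave function; see also Kannai (1977). Straight level lines that are not parallel, like those of F-score, are the classical obstruction. Theorem 3 is a quantitative form of that argument. Representing ordinal data by a minimum of affine functions goes back to Afriat (1967), and approximating convex preferences by concavifiable ones to Mas-Colell (1974). Our construction on a single fiber is of this kind.

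The periodicity used in Lemma 4 is due to Gaubert (1994), and Almagor et al. (2026) give an efficient version. Our exchanges of runs are weighted forms of the fooling set method (Birget, 1992).

**Specialized Oracles** Cross and Huang (2016) give an F-score optimal oracle for a span-based transition system. Fernández-González and Gómez-Rodríguez (2018) give Hamming loss oracles for top-down and in-order parsers. Yang et al. (2024) give oracles for span F-score in entity tagging, and use the word "decomposable" in a different sense. These results are consistent with ours. They exploit a particular set of admissible outputs, and the parsing oracles inspect the stack directly. Theorems 1–3 concern rankings that must work under all constraints, and Theorem 4 concerns shortest paths in a finite automaton.

## 5 Conclusion

Asking a transducer only for the order of a loss does not make F-score finite state. It does permit approximation, at a cost of $\Theta(1/\varepsilon)$ states for regret $\varepsilon$. Synchronous transducers rank no better than banks of cost matrices, so they can approximate a continuous tagging loss arbitrarily well exactly when it is quasi-concave on every fiber. For bracket F-score on deeply nested trees, even rough approximation takes exponentially many states.

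Two questions remain open. For exact ranking by F-score up to length $n$, our bounds $\Omega(n^{4/3})$ and $O(n^2)$ do not meet. We also have no analogue of Theorem 2 for transducers that are not synchronous.
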